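# A FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT METHOD FOR GENERAL CONES THAT CONVERGES QUADRATICALLY UNDER SMOOTH COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kheirfam's search direction $e-v^2$ for linear optimization solves Newton's equation with the Jacobian evaluated at a projection of the iterate onto the manifold $xs=\mu e$. By changing the projection, we obtain a full-Newton step infeasible interior-point method for every proper cone with a $\vartheta$-logarithmically homogeneous self-concordant barrier. An iteration costs one proximal step of the barrier, assumed exact, and one positive definite factorization. There are no centering steps. The iteration bound is $O(\vartheta\log(1/\epsilon))$ from a centered infeasible start that dominates an optimal pair, and $O(\sqrt\vartheta\log(1/\epsilon))$ from a well-centered feasible start. Under a condition that we call smooth complementarity, the gap and the residuals converge Q-quadratically, without uniqueness or nondegeneracy of the solutions. The condition follows from strict complementarity for symmetric cones, and also on the curved part of the boundary of exponential and power cones.

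**Key words:** *conic optimization, infeasible interior-point methods, nonsymmetric cones, polynomial complexity, quadratic convergence*

**Mathematics Subject Classification:** *90C51, 90C25*

## 1 Introduction

Since Karmarkar's work [8], interior-point methods (IPMs) have been judged both by their iteration bounds and by their speed near a solution. For linear optimization (LO), the two requirements are compatible: there are polynomial IPMs that converge quadratically on every solvable problem [23, 24].

Roos [19] designed an infeasible IPM for LO that uses only full Newton steps, and later removed its centering steps [20]. Darvay [6] obtained search directions by applying a function $\psi$ to both sides of the centering equation. Kheirfam [9] combined these ideas with $\psi(t)=\sqrt t/(2(1+\sqrt t))$. His method takes one full step per iteration, converges linearly, and has an $O(n\log(1/\epsilon))$ bound.

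Fast local convergence is harder to obtain beyond LO. For strictly complementary semidefinite problems, Kojima, Shida and Shindoh [10] proved quadratic convergence of a predictor-corrector method with the Alizadeh–Haeberly–Overton direction, which needs two nonsymmetric systems per iteration. With the Nesterov–Todd direction and $r$ corrector steps, Luo, Sturm and Zhang [11] obtained the order $2/(1+2^{-r})$. Higher derivatives of weighted paths give higher orders [18], even without strict complementarity if a regularity condition holds [12].

For general cones, polynomial primal-dual methods are given in [1, 13, 16, 21, 25], and those of Papp and Varga [16] use full Newton steps. The closest local result is due to Nesterov and Tunçel [15]. They prove superlinear convergence of a dual predictor-corrector method with shrinking neighborhoods. Their assumptions include a barrier of negative curvature and a sharp, hence unique, dual optimum.

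The direction of [9] has a property that no other choice of $\psi$ gives. It solves the ordinary Newton equation with the Jacobian evaluated at a point of the manifold $xs=\mu e$, namely the radial projection of the iterate. This manifold exists for every cone with a barrier. It is therefore natural to ask whether another projection makes the one-step method work on every cone and converge quadratically.

We show that the projection which preserves $x-s$ does so, the second part under a complementarity condition. Assuming that the projection is computed exactly, we prove the following.

- For every proper cone, the method needs $O(\vartheta\log(1/\epsilon))$ iterations from the conic analogue of the starting point of [9], and $O(\sqrt\vartheta\log(1/\epsilon))$ from a well-centered feasible point (Theorem 4.3).
- If the pairs in the relative interior of the optimal set are smoothly complementary (Definition 5.1), the convergence is Q-quadratic with one factorization per iteration (Theorem 5.9). The solutions need not be unique, and all iterates stay in a fixed neighborhood of the central path.

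To our knowledge, this is the first polynomial IPM for general cones with a proof of quadratic convergence. For symmetric cones it needs only strict complementarity.

Several ingredients are known. The projection is the barrier-based smoothing of Chua and Li [4], so our step is a smoothing Newton step. Chua and Hien [3] proved superlinear convergence of such steps on general sets under a nonsingularity assumption. Tseng [22] treated nonisolated solutions on the orthant, and Dai et al. [5] obtained a polynomial bound for a smoothing method on symmetric cones. Linearization at a point of the manifold also underlies [13, 17]. The choice between a fast and a safe step follows Wright [23], and division of the equations by $\mu$ is a standard tool in the study of central paths [7].

Section 2 introduces the perturbed problems, and Section 3 derives the direction and states the algorithm. Section 4 proves the iteration bounds. Section 5 treats local convergence, and Section 6 concludes.

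## 2 Preliminaries

Let $\mathcal K$ be a proper cone (closed, convex, pointed, with nonempty interior) in a Euclidean space, and let $\mathcal K^*$ be its dual. We study

$$(P)\quad \min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad (D)\quad \max\{b^Ty: A^*y+s=c,\ s\in\mathcal K^*\},$$

where $A$ is surjective with null space $\mathcal N$. An *optimal pair* is a feasible pair $(x^*,s^*)$ with $\langle x^*,s^*\rangle=0$.

Let $F$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for $\mathcal K$. We write $\|\cdot\|$ for the Euclidean norm, and

$$\|h\|_x=\langle F''(x)h,h\rangle^{1/2},\qquad \|k\|_x^*=\langle F''(x)^{-1}k,k\rangle^{1/2}.$$

**Lemma 2.1** ([14]; see also Section 1 of [15]). *Let $x\in\operatorname{int}\mathcal K$ and $t=\|h\|_x$.*

*(i) If $t<1$, then $x+h\in\operatorname{int}\mathcal K$ and*

$$(1-t)^2F''(x)\preceq F''(x+h)\preceq(1-t)^{-2}F''(x),\tag{2.1}$$

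$$\|F'(x+h)-F'(x)-F''(x)h\|_x^*\le t^2/(1-t).\tag{2.2}$$

*(ii) If $x+h\in\operatorname{int}\mathcal K$, then $\langle F'(x+h)-F'(x),h\rangle\ge t^2/(1+t)$.*

*(iii) We have $\langle -F'(x),x\rangle=\|x\|_x^2=(\|F'(x)\|_x^*)^2=\vartheta\ge1$, and*

$$\|h\|_x\le\langle-F'(x),h\rangle\quad(h\in\mathcal K),\qquad \|k\|_x^*\le\langle x,k\rangle\quad(k\in\mathcal K^*).\tag{2.3}$$

*(iv) The conjugate $F_*(s)=\sup_x\{-\langle s,x\rangle-F(x)\}$ is a barrier of the same kind for $\mathcal K^*$. For $\mu>0$, the relations $s=-\mu F'(x)$ and $x=-\mu F_*'(s)$ are equivalent, and they imply $F_*''(s)=\mu^{-2}F''(x)^{-1}$.*

Put $\mathcal M_\mu=\{(x,-\mu F'(x)):x\in\operatorname{int}\mathcal K\}$. Our proximity measure is

$$\delta(x,s;\mu)=\|s/\mu+F'(x)\|_x^*.$$

For LO this is the measure $\|e-v^2\|$ of [9]. By Lemma 2.1, $\delta<1$ implies $s\in\operatorname{int}\mathcal K^*$, and

$$|\langle x,s\rangle-\vartheta\mu|\le\delta\sqrt\vartheta\,\mu .\tag{2.4}$$

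For pairs we use the norm $\|(h,k)\|_{x,\mu}=\big(\|h\|_x^2+(\|k/\mu\|_x^*)^2\big)^{1/2}$. It satisfies

$$\big(\|F''(x)h+k/\mu\|_x^*\big)^2=\|(h,k)\|_{x,\mu}^2+2\langle h,k\rangle/\mu.\tag{2.5}$$

Throughout, the starting point $(x^0,y^0,s^0)$ and $\mu^0>0$ satisfy one of two assumptions.

**(A1)** $(x^0,s^0)\in\mathcal M_{\mu^0}$, and some optimal pair satisfies $x^0-x^*\in\mathcal K$ and $s^0-s^*\in\mathcal K^*$.

**(A2)** The starting point is strictly feasible and $\delta(x^0,s^0;\mu^0)\le 1/20$.

If an optimal pair exists and $e\in\operatorname{int}\mathcal K$, then (A1) holds for $x^0=\xi e$, $s^0=-\xi F'(e)$, $\mu^0=\xi^2$ and all large $\xi$. For LO this is the start used in [9]. Under (A2), an optimal pair exists by conic duality.

Let $r_b^0=b-Ax^0$ and $r_c^0=c-A^*y^0-s^0$. For $0<\nu\le1$, the perturbed problems $(P_\nu)$ and $(D_\nu)$ have data $b-\nu r_b^0$ and $c-\nu r_c^0$. We always keep $\mu=\nu\mu^0$. For any optimal pair, the linear constraints of the perturbed problems read

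$$x\in x_\nu+\mathcal N,\quad s\in s_\nu+\mathcal N^\perp,\qquad (x_\nu,s_\nu):=\nu(x^0,s^0)+(1-\nu)(x^*,s^*).\tag{2.6}$$

Since $(x_\nu,s_\nu)$ is strictly feasible for these problems, exactly one point $(x(\mu),s(\mu))\in\mathcal M_\mu$ satisfies (2.6). We call it the $\mu$-center. By orthogonality, every solution of (2.6) satisfies

$$\langle x,s_\nu\rangle+\langle x_\nu,s\rangle=\langle x,s\rangle+\nu^2\langle x^0,s^0\rangle+\nu(1-\nu)\big(\langle x^0,s^*\rangle+\langle x^*,s^0\rangle\big).\tag{2.7}$$

## 3 New Search Direction and the Algorithm

Consider LO first, with $v=\sqrt{xs/\mu}$. A transformation $\psi$ leads to an equation $s\Delta x+x\Delta s=\mu vp_v$, and the choice in [9] gives $p_v=e-v^2$. Division by $v$ turns this equation into

$$\hat s\Delta x+\hat x\Delta s=\mu e-xs,\qquad(\hat x,\hat s)=(x/v,\,s/v).\tag{3.1}$$

Any other $\psi$ gives the same form with $(x,s)$ multiplied by $(e-v^2)/(vp_v)$ instead of $1/v$. Thus only $p_v=e-v^2$ yields $\hat x\hat s=\mu e$. Up to the second-order term $(x-\hat x)(s-\hat s)$, equation (3.1) says that the new iterate lies in the tangent space of $\mathcal M_\mu$ at $(\hat x,\hat s)$.

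**Remark 3.1.** The radial projection is unsuitable for long steps. For $\min\{x_1+x_2:x\ge0\}$ with $s=e$, a full step (3.1) with any $\mu$ multiplies $x_i$ by $g(v_i)$, where $g(t)=1+1/t-t$. Wherever $0<g\le1/4$ we have $|tg'(t)/g(t)|\ge8$. Hence a step that divides both variables by at least four multiplies $|\log(x_1/x_2)|$ by at least three.

We use instead the point of $\mathcal M_\mu$ that has the same difference $x-s$. Let

$$p(u,\mu)=\arg\min_w\ \tfrac12\|w-u\|^2+\mu F(w),\qquad\text{so that}\qquad p+\mu F'(p)=u,\tag{3.2}$$

and from now on put

$$\hat x=p(x-s,\mu),\qquad \hat s=-\mu F'(\hat x),\qquad H=F''(\hat x).$$

Then $x-\hat x=s-\hat s$. The map $p$ acts blockwise on products of cones and has a closed form for symmetric cones. In general, the objective in (3.2) divided by $\mu$ is self-concordant. For $u=x-s$ its Newton decrement at $w=x$ is at most $\delta(x,s;\mu)$, so Newton's method computes $\hat x$ at a quadratic rate. We assume that $\hat x$ is exact.

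Let $\theta\in(0,1)$, $\mu_+=(1-\theta)\mu$ and $\nu_+=(1-\theta)\nu$. We linearize $s=-\mu F'(x)$ in all three variables at $(\hat x,\hat s,\mu)$. The full step $(x_+,y_+,s_+)$ is then defined by

$$\begin{aligned}b-Ax_+&=\nu_+r_b^0,\\ c-A^*y_+-s_+&=\nu_+r_c^0,\\ s_++\mu H(x_+-\hat x)&=(1-\theta)\hat s.\end{aligned}\tag{3.3}$$

This system reduces to one with the positive definite matrix $AH^{-1}A^*$, which does not depend on $\theta$.

The next lemma applies both to the projection and to the $\mu$-center.

**Lemma 3.2.** *Let $\delta=\delta(x,s;\mu)\le1/20$ and $(\tilde x,\tilde s)\in\mathcal M_\mu$. Suppose that $h=x-\tilde x$ and $k=s-\tilde s$ satisfy $\langle h,k\rangle\ge0$. Then*

$$\|h\|_x\le\tfrac{20}{19}\delta,\qquad\|(h,k)\|_{\tilde x,\mu}\le1.12\,\delta,\qquad\langle h,k\rangle\le\mu\delta^2 .$$

*Proof.* Put $t=\|h\|_x$. We have $s/\mu+F'(x)=k/\mu+F'(x)-F'(\tilde x)$. Pairing with $h$ and using Lemma 2.1(ii) gives $\delta t\ge t^2/(1+t)$. Hence $t\le\delta/(1-\delta)\le\frac{20}{19}\delta\le\frac1{19}$. By (2.2),

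$$\|F''(x)h+k/\mu\|_x^*\le\delta+t^2/(1-t)\le1.06\,\delta .$$

Now apply (2.5). By (2.1), passing from the norms at $x$ to those at $\tilde x$ costs a factor of at most $19/18$. □

The algorithm is given in Figure 1. A *short step* uses a fixed value $\bar\theta$. A *long step* replaces $\nu$ by $\nu^2/(2\sqrt{\bar\nu})$, where $\bar\nu$ is the value of $\nu$ after the latest short step. Thus $\nu<\bar\nu$ holds exactly when the previous step was long.

> **Primal–Dual Infeasible IPM for General Cones**
>
> **Input:** accuracy $\epsilon>0$; parameters $\tau,\bar\theta$; a start satisfying (A1) or (A2).
>
> Set $(x,y,s):=(x^0,y^0,s^0)$, $\mu:=\mu^0$, $\nu:=1$, $\bar\nu:=1$.
>
> **while** $\max\{\langle x,s\rangle,\|b-Ax\|,\|c-A^*y-s\|\}>\epsilon$ **do**
>
> 1. Compute $\hat x$ and factorize $AH^{-1}A^*$.
> 2. If $\nu<\bar\nu$ or $\delta(x,s;\mu)\le\nu^{2/3}$, solve (3.3) with $\theta:=1-\nu/(2\sqrt{\bar\nu})$. Accept this long step if $x_+\in\operatorname{int}\mathcal K$ and $\delta(x_+,s_+;\mu_+)\le\tau$.
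> 3. If no long step was accepted, solve (3.3) with $\theta:=\bar\theta$ and set $\bar\nu:=\nu_+$.
> 4. Set $(x,y,s,\mu,\nu):=(x_+,y_+,s_+,\mu_+,\nu_+)$.
>
> **end**

Figure 1: The algorithm.

## 4 Analysis of the Algorithm

In this section $(x,s)$ satisfies (2.6) and $\delta=\delta(x,s;\mu)\le1/20$. We write

$$\delta_+=\delta(x_+,s_+;\mu_+),\qquad d=x_+-\hat x,\qquad\omega=\|d\|_{\hat x}.$$

### 4.1 Upper bound for $\delta_+$

**Lemma 4.1.** *If $\omega<1$, then $x_+\in\operatorname{int}\mathcal K$ and*

$$\delta_+\le\frac1{1-\omega}\Big(\frac{\omega^2}{1-\omega}+\frac{\theta\omega}{1-\theta}\Big).$$

*Proof.* The last equation of (3.3) gives $s_+/\mu_+=-F'(\hat x)-Hd/(1-\theta)$. Therefore

$$\frac{s_+}{\mu_+}+F'(x_+)=\big(F'(x_+)-F'(\hat x)-Hd\big)-\frac\theta{1-\theta}Hd,$$

and Lemma 2.1(i) applies. □

### 4.2 Upper bound for $\omega$

**Lemma 4.2.** *We have $\omega\le1.12\,\delta+3.5\,\theta\vartheta$ under (A1), and $\omega\le1.12\,\delta+\theta\sqrt\vartheta$ under (A2).*

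*Proof.* Put

$$(q,q')=(x-\hat x,\,s-\hat s)-\theta\nu(x^0-x^*,\,s^0-s^*).$$

By (2.6) and (3.3),

$$d\in q+\mathcal N,\qquad \theta F'(\hat x)-Hd=(s_+-\hat s)/\mu\in q'/\mu+\mathcal N^\perp .$$

Let $\Pi_H$ be the orthogonal projection onto $H^{1/2}\mathcal N$. These inclusions give

$$H^{1/2}d=(I-\Pi_H)H^{1/2}q+\Pi_HH^{-1/2}\big(\theta F'(\hat x)-q'/\mu\big),$$

and hence

$$\omega\le\|(q,q')\|_{\hat x,\mu}+\theta\sqrt\vartheta.\tag{4.1}$$

Under (A2) we have $x^0-x^*\in\mathcal N$ and $s^0-s^*\in\mathcal N^\perp$. These terms may then be omitted from $(q,q')$, and Lemma 3.2 gives the claim.

Under (A1), inequality (2.3) gives $\|s^0-s^*\|_x^*\le\langle x,s^0\rangle$ and

$$\|x^0-x^*\|_x\le\langle-F'(x),x^0-x^*\rangle\le\langle x^0,s\rangle/\mu+\delta\|x^0-x^*\|_x .$$

From $\langle x^0-x^*,s^0-s^*\rangle\ge0$ we get $\langle x^0,s^*\rangle+\langle x^*,s^0\rangle\le\vartheta\mu^0$. So (2.4) and (2.7) yield

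$$\nu\big(\langle x,s^0\rangle+\langle x^0,s\rangle\big)\le(2+\delta)\vartheta\mu.$$

It follows that

$$\nu\|(x^0-x^*,s^0-s^*)\|_{\hat x,\mu}\le\frac{19}{18}\cdot\frac{2+\delta}{1-\delta}\,\vartheta\le\frac{41}{18}\vartheta .$$

Substitute this and Lemma 3.2 into (4.1), and use $\sqrt\vartheta\le\vartheta$. □

### 4.3 Fixing the parameters

We choose

$$\tau=\frac1{20},\qquad\bar\theta=\frac1{70\vartheta}\ \text{ under (A1)},\qquad\bar\theta=\frac1{20\sqrt\vartheta}\ \text{ under (A2)}.\tag{4.2}$$

For a short step we then have $\theta\le1/20$ and

$$\omega\le1.12\,\delta+0.05\le0.106.\tag{4.3}$$

Lemma 4.1 gives $\delta_+\le0.021<\tau$. A long step is accepted only if $\delta_+\le\tau$. By induction, every iterate is interior, satisfies (2.6), and has $\delta\le\tau$.

### 4.4 Complexity analysis

Since $\nu\le\bar\nu\le1$, a long step has $\theta\ge1/2$. Every iteration therefore multiplies $\nu$ by at most $1-\bar\theta$. The residuals equal $\nu r_b^0$ and $\nu r_c^0$, and $\langle x,s\rangle\le2\vartheta\mu$ by (2.4). We have proved the following.

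**Theorem 4.3.** *With the parameters (4.2), the algorithm is well defined for every proper cone and every $\vartheta$-logarithmically homogeneous self-concordant barrier. Let $R=\max\{2\vartheta\mu^0,\|r_b^0\|,\|r_c^0\|\}$ and $0<\epsilon<R$. The number of iterations is at most $\lceil70\,\vartheta\log(R/\epsilon)\rceil$ under (A1), and at most $\lceil20\sqrt\vartheta\log(R/\epsilon)\rceil$ under (A2).*

## 5 Local Convergence

### 5.1 Smooth complementarity

For $\mu>0$, the points $p=p(u,\mu)\in\mathcal K$ and $p-u\in\mathcal K^*$ have inner product $\vartheta\mu$. Hence they remain bounded as $\mu\downarrow0$. By Moreau's decomposition, $p(u,\mu)$ tends to the Euclidean projection of $u$ onto $\mathcal K$, which we denote by $p(u,0)$.

**Definition 5.1.** Let $x^*\in\mathcal K$, $s^*\in\mathcal K^*$ and $\langle x^*,s^*\rangle=0$, and put $u^*=x^*-s^*$. The pair is *smoothly complementary* if the following hold.

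**(S1)** The map $p$ has a $C^3$ extension to a full neighborhood of $(u^*,0)$.

**(S2)** Let $G=p_u(u^*,0)$. If $Gh=h$, then $x^*\pm th\in\mathcal K$ for small $t>0$. If $Gh=0$, then $s^*\pm th\in\mathcal K^*$ for small $t>0$.

This condition does not involve $A$, $b$ or $c$. It holds for a product of cones, with the sum of the barriers, whenever it holds in each block.

The next lemma verifies it for cones that are reducible in the sense of Bonnans and Shapiro [2], provided the barrier respects the reduction.

**Lemma 5.2.** *Suppose that near $x^*$ we have*

$$\mathcal K=\{x:\Xi(x)\in\mathcal K_0\},\qquad F=F_0\circ\Xi+f.$$

*Here $\mathcal K_0$ is a proper cone with a logarithmically homogeneous self-concordant $C^4$ barrier $F_0$, the maps $\Xi$ and $f$ are $C^4$ near $x^*$, $\Xi(x^*)=0$, and $\Xi'(x^*)$ is surjective. Let $s^*=\Xi'(x^*)^*\lambda^*$ with $\lambda^*\in\operatorname{int}\mathcal K_0^*$ be complementary to $x^*$, and put*

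$$Q(h)=-\langle\lambda^*,\Xi''(x^*)[h,h]\rangle .$$

*If every $h\in\ker\Xi'(x^*)$ with $Q(h)=0$ satisfies $x^*\pm th\in\mathcal K$ for small $t>0$, then $(x^*,s^*)$ is smoothly complementary.*

*Proof.* Each $h\in\ker\Xi'(x^*)$ is the velocity at $x^*$ of a curve $\gamma$ in $\{\Xi=0\}\subset\mathcal K$. The function $\langle s^*,\gamma(t)\rangle$ has a minimum at $t=0$, and its second derivative there is $Q(h)$. So $Q(h)\ge0$.

Consider the $C^3$ system

$$x-\Xi'(x)^*\lambda+\mu f'(x)=u,\qquad\Xi(x)+\mu (F_0)_*'(\lambda)=0 .$$

It holds at $(x,\lambda,u,\mu)=(x^*,\lambda^*,u^*,0)$. Its linearization there, for fixed $\mu$, is

$$\dot x-\langle\lambda^*,\Xi''(x^*)\rangle\dot x-\Xi'(x^*)^*\dot\lambda=\dot u,\qquad\Xi'(x^*)\dot x=0.$$

Pairing with $\dot x$ gives $\|\dot x\|^2+Q(\dot x)=\langle\dot u,\dot x\rangle$. So $\dot u=0$ forces $\dot x=0$, and then $\dot\lambda=0$. The implicit function theorem provides a $C^3$ solution $(x,\lambda)(u,\mu)$. For $\mu>0$ it satisfies $\lambda=-\mu F_0'(\Xi(x))$, and therefore $x+\mu F'(x)=u$. This proves (S1).

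If $Gh=h$, take $\dot u=\dot x=h$. Then $h\in\ker\Xi'(x^*)$ and $Q(h)=0$, and the hypothesis applies.

If $Gh=0$, then $h$ lies in the range of $\Xi'(x^*)^*$, so $s^*\pm th\in\Xi'(x^*)^*\mathcal K_0^*$ for small $t$. This set is contained in $\mathcal K^*$, because $\Xi'(x^*)w=\lim_{t\downarrow0}\Xi(x^*+tw)/t\in\mathcal K_0$ for all $w\in\mathcal K$. □

The exponential cone is the closure of $\{x:x_1,x_2>0,\ x_2\log(x_1/x_2)\ge x_3\}$. The power cone is $\{x:x_1,x_2\ge0,\ x_1^\alpha x_2^{1-\alpha}\ge|x_3|\}$, where $0<\alpha<1$. We give them the usual barriers

$$-\log\big(x_2\log(x_1/x_2)-x_3\big)-\log(x_1x_2),\qquad-\log\big(x_1^{2\alpha}x_2^{2-2\alpha}-x_3^2\big)-\log(x_1x_2).$$

Symmetric cones carry the barrier $-\log\det$ and the trace inner product.

**Lemma 5.3.** *A complementary pair $(x^*,s^*)$ is smoothly complementary in each of the following cases:*

*(a) $\mathcal K$ is symmetric and $x^*+s^*\in\operatorname{int}\mathcal K$;*

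*(b) $F$ is $C^4$, and $x^*\in\operatorname{int}\mathcal K$ or $s^*\in\operatorname{int}\mathcal K^*$;*

*(c) $\mathcal K$ is an exponential or power cone, $x_1^*,x_2^*>0$ and $s^*\ne0$.*

*Proof.* (a) In the Jordan algebra of $\mathcal K$ we have $p(u,\mu)=\frac12\big(u+(u^2+4\mu e)^{1/2}\big)$. This is analytic near $(u^*,0)$, since $u^*$ is invertible. Differentiating $p\circ(p-u)=\mu e$ gives

$$s^*\circ Gh+x^*\circ(Gh-h)=0.$$

If $Gh=h$, then $s^*\circ h=0$. By the Peirce decomposition, $h$ lies in the subalgebra on which $x^*$ is positive definite. The case $Gh=0$ is symmetric.

(b) If $x^*$ is interior, then $s^*=0$. The implicit function theorem applied to (3.2) gives (S1) with $G=I$, and (S2) follows. If $s^*$ is interior, then $x^*=0$, and Lemma 5.2 applies with $\Xi$ the identity.

(c) Apply Lemma 5.2 with $\mathcal K_0=\mathbb R_+$ and $\Xi=x_2\log(x_1/x_2)-x_3$ or $\Xi=x_1^\alpha x_2^{1-\alpha}-|x_3|$. The vector $s^*$ is a nonzero inner normal at a smooth boundary point, so $\lambda^*>0$. In both cases $Q(h)$ is a positive multiple of $(h_1/x_1^*-h_2/x_2^*)^2$. On $\ker\Xi'(x^*)$ it vanishes only at multiples of $x^*$. □

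### 5.2 The end of the central path

From here on we run the algorithm without its stopping test, and assume:

**(A3)** Every pair in the relative interior of the set of optimal pairs is smoothly complementary.

The constants in $O(\cdot)$ may depend on the problem and the starting point, but not on the iteration.

**Lemma 5.4.** *For every bounded set there is $\kappa>0$ such that, for all $\mu>0$, all $(\tilde x,\tilde s)\in\mathcal M_\mu$ in that set satisfy*

$$\kappa^{-2}I\preceq F''(\tilde x)\preceq\kappa^2\mu^{-2}I.\tag{5.1}$$

*If moreover $\|x-\tilde x\|\le\eta\mu$, $\|s-\tilde s\|\le\eta\mu$ and $\kappa\eta\le1/2$, then $x\in\operatorname{int}\mathcal K$ and $\delta(x,s;\mu)\le6\kappa\eta$.*

*Proof.* Choose $\ell\in\operatorname{int}\mathcal K^*$ with $\|w\|\le\langle\ell,w\rangle$ on $\mathcal K$. If $\|h\|_{\tilde x}\le1$, then $\tilde x\pm h\in\mathcal K$, and so

$$2\|h\|\le\|\tilde x+h\|+\|\tilde x-h\|\le2\langle\ell,\tilde x\rangle.$$

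This proves the first inequality in (5.1). The same argument for $F_*$, with Lemma 2.1(iv), proves the second.

By (5.1), both $\|x-\tilde x\|_{\tilde x}$ and $\|(s-\tilde s)/\mu\|_{\tilde x}^*$ are at most $\kappa\eta$. By (2.2), $\|F'(x)-F'(\tilde x)\|_{\tilde x}^*\le2\kappa\eta$. Passing to the norm at $x$ costs a factor of at most two. □

**Lemma 5.5.** *The centers are bounded as $\mu\downarrow0$, and each of their limit points lies in the relative interior of the set of optimal pairs.*

*Proof.* Apply (2.7) to the center and an arbitrary optimal pair. The right-hand side is $O(\mu)$. Hence

$$\langle x(\mu),s^0\rangle+\langle x^0,s(\mu)\rangle=O(1),\qquad\langle x(\mu),s^*\rangle+\langle x^*,s(\mu)\rangle=O(\mu).$$

The first estimate gives boundedness, and any limit point $(\bar x,\bar s)$ is optimal. The second estimate and (2.3) give $\|x^*\|_{x(\mu)}=O(1)$. Thus $\bar x-tx^*\in\mathcal K$ for some $t\in(0,1)$, and $(\bar x-tx^*)/(1-t)$ is optimal. So every segment from an optimal point to $\bar x$ extends beyond $\bar x$ within the optimal set. The same argument applies to $\bar s$. □

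Fix such a limit point $(\bar x,\bar s)$ and put $\bar u=\bar x-\bar s$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$. For each $u$, exactly one solution of (2.6) has $x-s=u$. Its first component is

$$X(u,\mu)=\Pi u+(I-\Pi)x_\nu+\Pi s_\nu,$$

which is affine in $(u,\mu)$. Define

$$\Phi(u,\mu)=p(u,\mu)-X(u,\mu).$$

For a solution of (2.6) we have $\Phi(x-s,\mu)=\hat x-x=\hat s-s$. For $\mu>0$, the only zero of $\Phi(\cdot,\mu)$ is $u(\mu)=x(\mu)-s(\mu)$.

Differentiating (3.2) gives $p_u=(I+\mu H)^{-1}$ and $p_\mu=p_u\hat s/\mu$. Put $u=x-s$ and $u_+=x_+-s_+$. The last equation of (3.3) says that $u_+-u=(I+\mu H)d+\theta\hat s$, that is,

$$x_+=p+p_u(u_+-u)-\theta\mu\,p_\mu .$$

Since $x_+=X(u_+,\mu_+)$, we obtain

$$\Phi+\Phi_u(u_+-u)-\theta\mu\,\Phi_\mu=0,\tag{5.2}$$

where all terms are evaluated at $(u,\mu)$.

The operator $\Phi_u=p_u-\Pi$ is symmetric. For $(u,\mu)$ near $(\bar u,0)$ with $\mu>0$, (5.1) gives

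$$\langle\Phi_uh,h\rangle\le-\frac{\mu\|h\|^2}{\mu+\kappa^2}\quad(h\in\mathcal N),\qquad\langle\Phi_uh,h\rangle\ge\frac{\mu\|h\|^2}{\mu+\kappa^2}\quad(h\in\mathcal N^\perp).\tag{5.3}$$

A symmetric operator that is negative definite on one subspace and positive definite on a complement is nonsingular. To see this, pair the image of $h_1+h_2$ with $h_2-h_1$. So $\Phi_u$ is nonsingular for $\mu>0$.

If the solutions are not unique, $\Phi_u$ becomes singular at $\mu=0$, and we change variables. Let $Z_x\subset\mathcal N$ and $Z_s\subset\mathcal N^\perp$ be the direction spaces of the primal and dual optimal sets, and put $Z=Z_x\oplus Z_s$. By Lemma 5.5 and Moreau's decomposition,

$$\Phi(\bar u+a,0)=0\qquad\text{for all small }a\in Z.\tag{5.4}$$

Write $u=\bar u+a+\mu z$ with $a\in Z$ and $z\in Z^\perp$, and set

$$\Psi(a,z,\mu)=\frac{\Phi(\bar u+a+\mu z,\mu)}{\mu}=\int_0^1(\Phi_uz+\Phi_\mu)(\bar u+a+t\mu z,\,t\mu)\,dt .$$

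By (S1), the integral extends $\Psi$ to a $C^2$ function near $\{0\}\times Z^\perp\times\{0\}$. Let $B=\Phi_u(\bar u,0)$.

**Lemma 5.6.** *There is $\bar z\in Z^\perp$ with the following properties.*

*(a) $\Psi(0,z,0)=B(z-\bar z)$. If $(u,\mu)\to(\bar u,0)$ with $\mu>0$ and $\Phi(u,\mu)/\mu\to0$, then $(a,z)\to(0,\bar z)$.*

*(b) The Jacobian $(\Psi_a,\Psi_z)$ is nonsingular at $(0,\bar z,0)$.*

*(c) The central path has a $C^2$ extension to $\mu=0$, with value $(\bar x,\bar s)$ there.*

*Proof.* We first show that $\ker B=Z$. By (5.4), $Z\subset\ker B$. Conversely, write $B=G-\Pi$, where $0\preceq G\preceq I$, and let $Bh=0$. Then $h_1=Gh\in\mathcal N$ and $h_2=h-Gh\in\mathcal N^\perp$. Hence $\langle Gh,(I-G)h\rangle=0$, which implies $G(I-G)h=0$. So $Gh_1=h_1$ and $Gh_2=0$.

By (S2), the points $\bar x\pm th_1$ are feasible for small $t$. They are optimal because their midpoint is. Thus $h_1\in Z_x$, and likewise $h_2\in Z_s$. Being symmetric with kernel $Z$, the operator $B$ maps $Z^\perp$ bijectively onto itself.

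(a) Let $(u,\mu)\to(\bar u,0)$ with $\Phi/\mu\to0$. By (5.4) and the continuity of the derivatives,

$$\Phi(u,\mu)/\mu=Bz+o(\|z\|)+O(1).$$

So $z$ is bounded, and each of its limit points solves $Bz+\Phi_\mu(\bar u,0)=0$. This equation has at most one solution in $Z^\perp$. It has a solution $\bar z$, because the centers converging to $(\bar x,\bar s)$ form such a sequence.

(b) At $(0,\bar z,0)$ we have $\Psi_z=B$ on $Z^\perp$, and $\Psi_a$ is the limit of $\Phi_u(\bar u+\mu\bar z,\mu)/\mu$ on $Z$ as $\mu\downarrow0$. Let $\Pi_Z$ be the orthogonal projection onto $Z$. By (5.3), the symmetric operator $\Pi_Z\Psi_a$ is negative definite on $Z_x$ and positive definite on $Z_s$, hence nonsingular. If $\Psi_a\dot a+B\dot z=0$, projecting onto $Z$ gives $\dot a=0$, and then $\dot z=0$.

(c) By (b), the equation $\Psi=0$ has a $C^2$ solution $(a(\mu),z(\mu))$ through $(0,\bar z)$. For $\mu>0$, uniqueness of the center gives $u(\mu)=\bar u+a(\mu)+\mu z(\mu)$. Finally, $x(\mu)=X(u(\mu),\mu)$ and $s(\mu)=x(\mu)-u(\mu)$. □

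### 5.3 Short steps

**Lemma 5.7.** *For small $\mu$, a short step satisfies $\delta_+\le0.9\,\delta+O(\mu)$. Consequently, if all steps from some iteration on are short, then $\delta=O(\mu)$.*

*Proof.* We compare the step with the short step $(x^c_+,s^c_+)$ taken from the center $(x^c,s^c)=(x(\mu),s(\mu))$. By (5.2), the latter follows the tangent of the central path. By Lemma 5.6(c), it ends within $O(\mu^2)$ of the $\mu_+$-center. Lemma 5.4 then gives

$$\delta^c:=\delta(x_+^c,s_+^c;\mu_+)=O(\mu).$$

Put $\sigma=\|x^c-\hat x\|_{\hat x}$ and $d^c=x_+^c-x^c$. Lemma 3.2, applied to the center and to the projection, gives

$$\sigma\le\tfrac{19}{18}\cdot\tfrac{40}{19}\,\delta=\tfrac{20}9\,\delta\le\tfrac19.$$

By (4.3) at the center, $\|d^c\|_{x^c}\le1/20$, and so $\|d^c\|_{\hat x}\le9/160$.

The vectors $h=x_+^c-x_+$ and $k=s_+^c-s_+$ are orthogonal. Subtracting the two versions of the last equation of (3.3), we find

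$$Hh+\frac k\mu=\theta H(x^c-\hat x)-(1-\theta)\big(F'(x^c)-F'(\hat x)-H(x^c-\hat x)\big)+\big(H-F''(x^c)\big)d^c .$$

By (2.1), (2.2) and (2.5),

$$\|(h,k)\|_{\hat x,\mu}\le\frac\sigma{20}+\frac{\sigma^2}{1-\sigma}+\Big(\frac1{(1-\sigma)^2}-1\Big)\frac9{160}\le0.31\,\sigma\le0.7\,\delta .$$

Since $\omega\le0.106$ and $\theta\le0.05$, it follows that

$$t:=\|(h,k)\|_{x_+,\mu_+}\le\frac{0.7\,\delta}{0.894\cdot0.95}\le0.83\,\delta\le0.042 .$$

The residuals $s_+^c/\mu_++F'(x_+^c)$ and $s_+/\mu_++F'(x_+)$ differ by $k/\mu_++F'(x_++h)-F'(x_+)$. By (2.2) and (2.5), this difference has norm at most $t+t^2/(1-t)\le0.9\,\delta$ at $x_+$. Hence $\delta_+\le0.9\,\delta+2\delta^c$.

Finally, $\delta_+/\mu_+\le\frac{0.9}{0.95}\,\delta/\mu+O(1)$, which proves the second assertion. □

### 5.4 Long steps

Call an iteration an *opening* if $\nu=\bar\nu$ and $\delta\le\nu^{2/3}$ at its start. Every run of long steps begins at an opening.

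**Lemma 5.8.** *If an opening occurs late enough, then its step and all later steps are long.*

*Proof.* Put $\rho=1-\theta$ and write $u_+=\bar u+a_++\mu_+z_+$. Then

$$u_+-u=(a_+-a)+\rho\mu(z_+-z)-\theta\mu z.$$

The definition of $\Psi$ gives

$$\Phi_u|_Z=\mu\Psi_a,\qquad\Phi_u|_{Z^\perp}=\Psi_z,\qquad\Phi_uz+\Phi_\mu=\Psi+\mu\Psi_\mu .$$

Substituting into (5.2) and dividing by $\rho\mu$, we obtain

$$\Psi_a\frac{a_+-a}\rho+\Psi_z(z_+-\bar z)=\big[\Psi_z(z-\bar z)-\Psi\big]+\theta\,\frac\mu\rho\,\Psi_\mu .$$

The bracket is a $C^1$ function. By Lemma 5.6(a), it vanishes whenever $a=0$ and $\mu=0$. By Lemma 5.6(b), there are therefore a neighborhood $W$ of $(0,\bar z,0)$ and a constant $C$ such that, for all $(a,z,\mu)\in W$ with $\mu>0$ and all $\rho\in(0,1)$,

$$\frac{\|a_+-a\|}\rho+\|z_+-\bar z\|\le C\Big(\|a\|+\frac\mu\rho\Big).\tag{5.5}$$

Now consider openings with $\nu\to0$. Lemma 3.2 for the center, together with (5.1), gives $\|u-u(\mu)\|=O(\delta)$. So $u\to\bar u$. Lemma 3.2 for the projection gives $\|\Phi\|^2\le\mu\delta^2\le\mu\nu^{4/3}$. So $\Phi/\mu\to0$. By Lemma 5.6(a), a late opening has $(a,z,\mu)\in W$, and its value of

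$$\beta:=\|a\|+2\mu^0\sqrt{\bar\nu}$$

is as small as we wish.

Along the run that starts at this opening, the trial values $\rho=\nu/(2\sqrt{\bar\nu})$ sum to at most one, and $\mu/\rho=2\mu^0\sqrt{\bar\nu}$ is constant. As long as the iterates stay in $W$, (5.5) shows that each step multiplies $\|a\|+\mu/\rho$ by at most $1+C\rho$. Every trial point therefore satisfies

$$\|a_+\|\le e^C\beta,\qquad\|z_+-\bar z\|\le Ce^C\beta,\qquad\mu_+\le\beta .$$

For small $\beta$ the trial point is again in $W$, and $\|\Psi(a_+,z_+,\mu_+)\|=O(\beta)$. This means that $(x_+,s_+)$ is within $O(\beta\mu_+)$ of its projection onto $\mathcal M_{\mu_+}$, and these projections lie in a fixed bounded set. By Lemma 5.4, $x_+$ is interior and $\delta_+=O(\beta)\le\tau$. So the step is accepted, and the claim follows by induction. □

### 5.5 Quadratic convergence

**Theorem 5.9.** *Assume (A1) or (A2), and assume (A3). Run the algorithm with the parameters (4.2) and without the stopping test. Then only finitely many steps are short, and there is $\gamma>0$ such that*

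$$\nu_{k+1}=\gamma\,\nu_k^2\qquad\text{for all large }k.$$

*In particular, $\langle x^{k+1},s^{k+1}\rangle=O(\langle x^k,s^k\rangle^2)$, and the residuals $\nu_kr_b^0$ and $\nu_kr_c^0$ converge to zero Q-quadratically.*

*Proof.* Suppose that infinitely many steps are short. By Lemma 5.8, there are then only finitely many openings. Once a short step has been taken after the last of them, all steps are short. Lemma 5.7 gives $\delta=O(\nu)$, so eventually $\delta\le\nu^{2/3}$. This is a further opening, which is a contradiction.

Hence $\bar\nu$ is eventually constant, and we may take $\gamma=1/(2\sqrt{\bar\nu})$. The claim about the gap follows from (2.4). □

**Corollary 5.10.** *Let $\mathcal K$ be a product of symmetric, exponential and power cones with the barriers above, and assume (A1) or (A2). Suppose that some optimal pair satisfies one of the conditions (a)–(c) of Lemma 5.3 in each block. Then the conclusions of Theorem 5.9 hold. In particular, they hold for every semidefinite or second-order cone problem with a strictly complementary optimal pair.*

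*Proof.* Let $(x^*,s^*)$ be the given pair, and let $(x,s)$ lie in the relative interior of the optimal set. Then $x-tx^*\in\mathcal K$ and $s-ts^*\in\mathcal K^*$ for some $t>0$. In each block, the conditions (a)–(c) therefore pass from $(x^*,s^*)$ to $(x,s)$. So (A3) holds. □

## 6 Conclusions

The direction of [9] evaluates the Jacobian at a projection of the iterate onto $\mathcal M_\mu$. Replacing the radial projection by the one that preserves $x-s$ gives a method with one full step per iteration for every proper cone. It keeps the order of the iteration bound of [9], with a larger constant. Under smooth complementarity it converges Q-quadratically, whether or not the solutions are unique.

The analysis assumes exact projections and exact linear algebra. Corollary 5.10 does not cover exponential or power cone blocks whose solution is nonzero and has $x_1^*x_2^*=0$. The rate attainable at such points, and the accuracy needed in the projection, remain to be determined.
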